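# Sharp Measurement Thresholds for Thresholding Pursuits with Memory: Noiseless Gaussian Measurements and Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, the dynamic thresholding algorithm with memory (DTAM) recovers sparse signals far outside the range of its restricted isometry analysis. We determine how many noiseless Gaussian measurements it needs when the sparsity $k$ is known, $k\to\infty$ and $k/n\to0$. For signals without a positive fraction of vanishingly small nonzero entries, the threshold is $2\kappa(x)\ln(n/k)$, where $\kappa(x)=\max_{a>0}a^{-2}\sum_{|x_i|\le a}x_i^2\le k$. Above it, DTAM with any forgetting factor below one and a sufficiently small selection parameter converges linearly and reaches the signal exactly. Below it, every method that finds columns through their largest correlations fails for a small power of $n/k$ iterations, whatever memory it uses. For Gaussian nonzero entries the threshold is about $0.214$ times that of $\ell_1$-minimization. We also prove that memory helps when $k$ indices are selected at once. For approximate recovery in a bounded number of iterations, hard thresholding pursuit needs at least $2\sqrt2\,k\ln(n/k)$ measurements on some signals, while with undiscounted memory its worst-case threshold is exactly $2k\ln(n/k)$.

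## 1. Introduction

A sparse linear inverse problem asks for a vector $x\in\mathbb R^n$ with $k$ nonzero entries, given a matrix $A\in\mathbb R^{m\times n}$ and the measurements
$$y=Ax. \tag{1.1}$$
Algorithms for (1.1) are usually compared by the number of Gaussian measurements at which they begin to succeed. For $\ell_1$-minimization this number is asymptotic to $2k\ln(n/k)$ as $k/n\to0$, regardless of the magnitudes of the nonzero entries [6].

Thresholding methods include iterative hard thresholding (IHT) [2], hard thresholding pursuit (HTP) [3], subspace pursuit (SP) [4] and optimal $k$-thresholding [5]. Sun, Zhao, Zhou and Huang [1] combined the last of these with a dynamic index selection rule and a discounted sum of past gradients. They proved that the resulting algorithm, DTAM, converges if the restricted isometry constant and the forgetting factor are small. Their experiments use a larger forgetting factor and far fewer measurements than this analysis permits. A similar gap exists for the other methods. The phase transition estimates in [7, 8] are sufficient conditions far from the observed transitions, and the observed transitions depend on the magnitudes of the signal [9].

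Sharp constants are known for some other algorithms. Fletcher and Rangan [10] showed that $2k\ln(n-k)$ measurements asymptotically suffice for orthogonal matching pursuit (OMP). The ratio of a squared entry to the energy of the smaller entries governs successive detection [11, 12]. Takeuchi [13] derived a threshold of order $k\ln(n/k)$, depending on the law of the entries, for Bayesian message passing with a known prior; see also [14]. Lower bounds for first-order methods with proportional dimensions and boundedly many iterations are given in [15]. These results do not cover pursuits with memory and pruning.

We prove three results for $k\to\infty$ and $k/n\to0$. The first two concern *regular* signals, which have few nonzero entries much smaller than $\|x\|_2/\sqrt k$ (Definition 2.4).

(i) If $m\ge(2+\varepsilon)\kappa(x)\ln(n/k)$, then DTAM recovers $x$ exactly and at a linear rate. This holds for every forgetting factor $\beta\in[0,1)$, provided that the selection parameter is small enough (Theorem 3.3).

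(ii) If $m\le(2-\varepsilon)\kappa(x)\ln(n/k)$, then no method based on selecting large correlations approaches $x$ within $(n/k)^c$ iterations, for some $c>0$. The class contains DTAM, IHT, HTP, SP and OMP, and allows unlimited memory and computation (Theorem 4.2).

(iii) For approximate recovery in boundedly many iterations, the worst-case threshold of HTP is at least $\sqrt2$ times that of $\ell_1$-minimization. Adding the memory of [1] with $\beta=1$ removes this loss (Theorem 5.2).

Several ideas in the proofs come from earlier work. Lemma 3.2 is an adaptive version of the Brownian motion argument in [10]. Lemma 3.1 compares entering and leaving indices, as is done for OMP with replacement [17]. Section 5 uses Gaussian conditioning as in [20] and a growth comparison of the kind used for the perceptron [21]. Undiscounted gradient sums also appear in the support exploration algorithm [16].

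Section 2 collects the tools and states the algorithms. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively.

## 2. Preliminary and Algorithms

Throughout, $A$ has independent $N(0,1/m)$ entries and columns $a_i$. The signal $x$ is deterministic, and its support $T$ has exactly $k$ elements. We consider sequences of problems with $k\to\infty$ and $n/k\to\infty$. "With high probability" means with probability tending to one. We put
$$\ell=\sqrt{2\ln(n/k)/m}.$$

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $u\circ w$ is the entrywise product. The vector $u_W$ agrees with $u$ on $W$ and vanishes elsewhere, and $A_W$ is the submatrix with columns in $W$. The set $\mathcal L_q(u)$ indexes the $q$ largest magnitudes of $u$, with ties resolved by index.

### 2.1. Basic inequalities

**Lemma 2.1.** (i) [18] *Let $G$ be an $m\times d$ matrix with independent standard normal entries, and let $t>0$. Then $\|G\|\le\sqrt m+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$. If $d\le m$, the same probability bound holds for $\sigma_{\min}(G)\ge\sqrt m-\sqrt d-t$.*

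(ii) [19, Theorem 5.1] *Let $\mathbb P_N$ be the empirical measure of $N\ge m+1$ independent samples from a law $\mathbb P$ on $\mathbb R^m$. With probability at least $1-4(2eN/(m+1))^{m+1}e^{-Nt^2/4}$, every half-space $H$ satisfies $\mathbb P_N(H)\ge\mathbb P(H)-t\sqrt{\mathbb P(H)}$.*

We also use the standard *conditioning principle* (see [20]). Suppose that columns of $A$ and products $A^\top z$ are observed one after another, each choice depending only on earlier observations. Let $Z$ be the span of the vectors $z$ used so far. Given the observations, the projections onto $Z^\perp$ of the unobserved columns are independent $N(0,P_{Z^\perp}/m)$ vectors.

At the values of $m$ considered here, $A$ need not have a small restricted isometry constant of order $k$. It does have one on sets that lie mostly in $T$.

**Lemma 2.2.** *Let $m\ge ck\ln(n/k)$ with $c>0$ fixed. For every $\delta>0$ there is $\sigma>0$ such that, with $s=\sigma k$ and with high probability,*
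$$\|A_W^\top A_W-I\|\le\delta\quad\text{whenever }|W\setminus T|\le4s. \tag{2.1}$$

**Proof.** It suffices to consider $W=T\cup F$ with $|F|=\lfloor4s\rfloor$. The logarithm of the number of these sets is at most $(4\sigma+o(1))k\ln(n/k)$, and $|W|/m\to0$. Apply Lemma 2.1(i) with $t$ a small multiple of $\sqrt m$, and take a union bound. ∎

The next lemma shows that every direction has many correlations of size almost $\ell$ with columns outside $T$.

**Lemma 2.3.** *Let $m=O(k\ln(n/k))$ and $\eta\in(0,1)$. With high probability, for every unit vector $z$ at least $k(n/k)^\eta$ indices $i\notin T$ satisfy $\langle a_i,z\rangle\ge(1-\eta)\ell$.*

**Proof.** Each of these half-spaces has probability $\pi=(k/n)^{(1-\eta)^2+o(1)}$, so $(n-k)\pi/2\ge k(n/k)^\eta$ eventually. Apply Lemma 2.1(ii) with $N=n-k$ and $t=\sqrt\pi/2$. The failure probability tends to zero because $(m+1)\ln(2eN/(m+1))=O(k\ln^2(n/k))$. ∎

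### 2.2. Effective sparsity

**Definition 2.4.** The *effective sparsity* of $x$ is
$$\kappa(x)=\max_{a>0}\ \frac1{a^2}\sum_{|x_i|\le a}x_i^2 .$$
A sequence of signals is *regular* if for every $\sigma>0$ there is $a>0$ such that, eventually, at most $\sigma k$ nonzero entries have magnitude below $a\|x\|/\sqrt k$.

We have $\kappa(x)\le k$, with equality exactly when all nonzero magnitudes agree. For a regular sequence, at least half of the nonzero magnitudes lie between $a\|x\|/\sqrt k$ and $2\|x\|/\sqrt k$ for some fixed $a>0$. Hence $\kappa(x)/k$ is bounded away from zero.

**Example 2.5.** Let the nonzero entries be the first $k$ terms of a sequence of independent copies of $X$, independent of $A$, where $\mathbb P(X=0)=0$ and $\mathbb EX^2<\infty$. By the law of large numbers and the Glivenko–Cantelli theorem, the signals are almost surely regular and
$$\kappa(x)/k\to\Lambda(X):=\sup_{a>0}a^{-2}\,\mathbb E\big[X^2\mathbf 1_{\{|X|\le a\}}\big].$$
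For random signs $\Lambda=1$, and for $X$ uniform on $[-1,1]$ we get $\Lambda=1/3$. For standard Gaussian $X$ the supremum is attained near $a=1.37$, and $\Lambda\approx0.214$.

### 2.3. Algorithms

Both algorithms below start from $x^0=0$ and $S^0=\emptyset$. With forgetting factor $\beta$, write
$$v^p=y-Ax^p,\quad f_p=\|v^p\|^2,\quad g^p=A^\top v^p,\quad z^p=\sum_{j=0}^p\beta^{p-j}v^j,\quad r^p=A^\top z^p.$$

**Algorithm 1 (DTAM [1]).** Let $\beta\in[0,1)$.

- **S1.** Choose $q_p\in\{1,\dots,k\}$ as a function of the $k$ largest magnitudes of $r^p$. Put $\Omega^p=\mathcal L_{q_p}(r^p)$, $u^p=x^p+(r^p)_{\Omega^p}$ and $V^p=\operatorname{supp}(x^p)\cup\Omega^p$.
- **S2.** If $|V^p|\le k$, put $S^{p+1}=V^p$. Otherwise *prune*: let $w^p$ minimize $\|y-A(u^p\circ w)\|^2$ over $w\in[0,1]^{V^p}$ with $\sum_iw_i=k$, and let $S^{p+1}\subset V^p$ index $k$ largest magnitudes of $u^p\circ w^p$.
- **S3.** Let $x^{p+1}$ be the least-squares solution supported on $S^{p+1}$.

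We need only two properties of the selection rule:
$$q_p\le\gamma_1k,\qquad \|(r^p)_{\Omega^p}\|^2\ge\gamma_2\|(r^p)_{\mathcal L_k(r^p)}\|^2. \tag{2.2}$$

**Remark 2.6.** The rule used in the experiments of [1] has these properties. Let $\xi\in[0,1]^k$ list the $k$ largest magnitudes of $r^p$ in decreasing order, scaled to unit length. Put $\Gamma(\xi)=\ln(k^{-1}\sum_ie^{\xi_i})$. The rule takes the least $q$ with $\Gamma(\xi_{\{1,\dots,q\}})\ge\gamma\Gamma(\xi)$, where $\gamma\in(0,1]$ is the selection parameter.

On $[0,1]^k$ we have $\|\xi\|_1/k\le\Gamma(\xi)\le2\|\xi\|_1/k$. Hence $q_p\le\lceil2\gamma k\rceil$, and the selected entries carry at least a fraction $\gamma/2$ of $\|\xi\|_1$. Being the largest entries, they carry at least that fraction of $\|\xi\|^2$. So for $\gamma\le\gamma_1/3$ and large $k$, (2.2) holds with $\gamma_2=\gamma/2$.

**Algorithm 2 (HTP with memory).** Let $\beta\in[0,1]$. Put $u^p=x^p+r^p$ and $S^{p+1}=\mathcal L_k(u^p)$, and perform S3. The case $\beta=0$ is HTP [3].

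Suppose that $m\ge k$. For a fixed $S\not\supset T$ with $|S|\le k$, the least-squares coefficients on $S$ are nondegenerate Gaussian given $A_S$. Thus $\operatorname{supp}(x^p)=S^p$ for all $p$ almost surely, and we use this without further mention.

## 3. Error bound of DTAM

We first show that DTAM decreases an energy as long as it holds few indices outside $T$. In this section the constants in $\lesssim$ and $O(\cdot)$ depend only on $\beta$, and $O(\cdot)$ for a vector refers to its norm. Put
$$\rho_p=\sum_{j=0}^p\beta^j,\qquad \mu_p=\sum_{j<p}\beta^{p-1-j}\|x^{j+1}-x^j\|,$$
$$L_p=f_p+\frac{1-\beta}{32}\mu_p^2,\qquad N_p=|T\setminus S^p|.$$
Interchanging sums gives
$$\sum_{j\le p}\beta^{p-j}\sum_{l=j}^{p-1}\|x^{l+1}-x^l\|\le\frac{\mu_p}{1-\beta}. \tag{3.1}$$

**Lemma 3.1.** *There are $c_0,\delta_0\in(0,1/2]$, depending only on $\beta$, with the following property. Assume (2.1) with $\delta\le\delta_0$ and the second inequality in (2.2). Assume also that $q_p\le s$ and $|S^j\setminus T|\le s$ for $j\le p$. Then*
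$$\|(r^p-\rho_pg^p)_{V^p\cup T}\|\lesssim\mu_p \tag{3.2}$$
*and*
$$L_p-L_{p+1}\ge c_0\max\Big\{\|(r^p)_{\Omega^p}\|^2+\mu_p^2,\ \ \gamma_2L_p,\ \ \frac{q_p}{q_p+N_p}L_p\Big\}. \tag{3.3}$$

**Proof.** We omit the index $p$ except on $x^p$. Put $J=\Omega\setminus S$, $N'=|T\setminus V|$ and $B=\|g_J\|+\mu$. Every set to which (2.1) is applied has at most $4s$ elements outside $T$.

*Step 1: lower bounds for $B$.* Since $g^j-g^{j+1}=A^\top A(x^{j+1}-x^j)$, (3.2) follows from (2.1) and (3.1). As $g_S=0$, it gives $\|r_\Omega\|\lesssim B$. Moreover,
$$(1-\delta)\|x-x^p\|^2\le f=\langle g_{T\setminus S},x-x^p\rangle,$$
so $\|x-x^p\|\le2\|g_{T\setminus S}\|$. The choice of $\Omega$ gives $\|r_{T\setminus V}\|^2\le(N'/q)\|r_\Omega\|^2$, and (2.2) gives $\gamma_2\|r_T\|^2\le\|r_\Omega\|^2$. Together with (3.2), these imply
$$\frac q{q+N'}\|x-x^p\|^2\lesssim B^2,\qquad\gamma_2\|x-x^p\|^2\lesssim B^2. \tag{3.4}$$
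Since $N'\le N_p$, it remains to prove that $L_p-L_{p+1}\gtrsim B^2$.

*Step 2: memory rescales the entries.* Let $h^j=x^j+g^j$, so that $h^j-x=(I-A^\top A)(x^j-x)$. The vector $g^j$ equals $h^j$ off $S^j$ and vanishes on $S^j$. By (2.1) and (3.1),
$$r_V=(\lambda\circ h)_V+O(\delta\mu),\qquad\lambda_i=\sum_{j\le p:\ i\notin S^j}\beta^{p-j}.$$
Here $\lambda_i\ge1$ on $J$, and $x^p=h_S$. Up to an error $O(\delta\mu)$, the vector $u$ is therefore obtained by multiplying the entries of $h_V$ by numbers in $[1,1+(1-\beta)^{-1}]$. Let $\hat w\in[0,1]^V$ consist of their reciprocals.

Let $\hat x$ be the least-squares solution on $V$, and put $\hat f=\|y-A\hat x\|^2$. On $V$ we have $\hat x-x^p=(A_V^\top A_V)^{-1}g_J$, and $h_V=x^p+g_J$. Hence
$$\hat x=u\circ\hat w+O(\delta B),\qquad\|\hat x-x^p\|\le2\|g_J\|,\qquad\hat f\le f-\tfrac12\|g_J\|^2. \tag{3.5}$$

*Step 3: pruning removes little.* Let $D=V\setminus S^{p+1}$. We claim that
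$$\|\hat x_D\|\lesssim\delta B. \tag{3.6}$$
We may assume that $d:=|V|-k>0$. Then $|D|=d\le q$ and $|V\setminus T|=d+N'$. Let $D_0$ index the $d$ smallest magnitudes of $h$ in $V\setminus T$. Since $\|h_{V\setminus T}\|\le\delta\|x-x^p\|$, (3.4) gives
$$\|h_{D_0}\|^2\le\frac{d}{d+N'}\,\delta^2\|x-x^p\|^2\lesssim\delta^2B^2.$$
By Step 2, $\|u_{D_0}\|\lesssim\delta B$.

The objective in S2 equals $\hat f+\|A(u\circ w-\hat x)\|^2$, and the indicator of $V\setminus D_0$ is feasible. So the minimizer $w$ satisfies $\|u\circ w-\hat x\|\lesssim\|u-\hat x\|+\|u_{D_0}\|\lesssim B$. Consequently
$$\xi:=\big(A^\top A(u\circ w-\hat x)\big)_V=u\circ(w-\hat w)+O(\delta B).$$

Let $\pi$ equal $(\hat w-w)_+$ on $V\setminus D_0$ and zero elsewhere. We have
$$\sum_i\pi_i\le\sum_{V\setminus D_0}(1-w_i)=\sum_{D_0}w_i.$$
Thus $w+\pi-\vartheta w_{D_0}$ is feasible for some $\vartheta\in[0,1]$, and first-order optimality gives $\langle\xi,u\circ(\pi-\vartheta w_{D_0})\rangle\ge0$. Now $\langle u\circ(w-\hat w),u\circ\pi\rangle=-\|u\circ\pi\|^2$ and $\|\xi_{D_0}\|\lesssim\delta B$. It follows that
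$$\|u\circ\pi\|^2\lesssim\delta B\|u\circ\pi\|+\delta^2B^2,$$
so $\|u\circ\pi\|\lesssim\delta B$.

The set $D$ indexes $d$ smallest magnitudes of $u\circ w$ in $V$, so $\|(u\circ w)_D\|\le\|u_{D_0}\|$. Therefore
$$\|(u\circ\hat w)_D\|\le\|(u\circ w)_D\|+\|u\circ\pi\|+\|u_{D_0}\|\lesssim\delta B.$$
With (3.5), this proves (3.6).

*Step 4: descent.* By S3, $f_{p+1}-\hat f=\|A(x^{p+1}-\hat x)\|^2\le\|A\hat x_D\|^2$. Hence
$$f_{p+1}\le f-\tfrac12\|g_J\|^2+O(\delta^2B^2),\qquad\|x^{p+1}-x^p\|^2\le8\|g_J\|^2+O(\delta^2B^2).$$
By convexity, $\mu_{p+1}^2\le\beta\mu^2+\|x^{p+1}-x^p\|^2/(1-\beta)$. Combining these inequalities gives
$$L_p-L_{p+1}\ge\tfrac14\|g_J\|^2+\tfrac{(1-\beta)^2}{32}\mu^2-O(\delta^2B^2).$$
The right side is $\gtrsim B^2$ when $\delta_0$ is small. ∎

The next lemma supplies the sharp constant.

**Lemma 3.2.** *Fix $\eta,\varphi\in(0,1)$. Call $i\notin T$ exceptional if there is $p$ such that steps $0,\dots,p-1$ do not prune and*
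$$i\notin S^p,\qquad\varphi\le f_p\le2,\qquad|g_i^p|>(1+\eta)\ell\sqrt{f_p}.$$
*The expected number of exceptional indices is $o(k)$.*

**Proof.** Before the first pruning the sets $S^p$ increase, so $\langle v^p,v^j\rangle=f_p$ for $j\le p$. Put $d^0=v^0/f_0$ and $d^p=v^p/f_p-v^{p-1}/f_{p-1}$. Then $d^p$ is orthogonal to $v^0,\dots,v^{p-1}$, and $\sum_{j\le p}\|d^j\|^2=1/f_p$.

The vector $d^p$ is determined by $A_T$, $A_{S^p}$ and $g^0,\dots,g^{p-1}$. If $i\notin T\cup S^p$, the conditioning principle shows that $\langle a_i,d^p\rangle$ is $N(0,\|d^p\|^2/m)$ given these data. Consider
$$M_p=g_i^p/f_p=\sum_{j\le p}\langle a_i,d^j\rangle,$$
with all increments set to zero once $i$ has been selected, a pruning has occurred, or $f_p<\varphi$. This is a martingale with conditionally Gaussian increments, whose accumulated variance before stopping is $1/(mf_p)$.

The maximal inequality for its exponential supermartingale gives, for $t,\psi>0$,
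$$\mathbb P\big(|M_p|\ge t\text{ and }f_p\ge\psi\text{ for some }p\text{ before stopping}\big)\le2e^{-m\psi t^2/2}.$$
Cover $[\varphi,2]$ by a fixed number of intervals $[\psi,(1+\eta)\psi]$, and take $t=\ell\sqrt{(1+\eta)/\psi}$ on each. Every interval contributes at most $2(k/n)^{1+\eta}$ to the probability that $i$ is exceptional. Summing over $i$ proves the lemma. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $\beta\in[0,1)$ and $\varepsilon>0$, let the signals be regular, and suppose that*
$$m\ge(2+\varepsilon)\,\kappa(x)\ln(n/k).$$
*There is $\gamma_1>0$, depending only on $\beta$, $\varepsilon$ and the constants in Definition 2.4, with the following property. For any selection rule satisfying (2.2) with $\gamma_2\in(0,1]$, with high probability the iterates of DTAM obey*
$$\|x^p-x\|\le2(1-c_0\gamma_2)^{p/2}\|x\|\qquad\text{for all }p\ge0, \tag{3.7}$$
*where $c_0>0$ depends only on $\beta$. Moreover, $x^p=x$ whenever the right side is smaller than $\min_{i\in T}|x_i|$.*

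**Proof.** By scaling $x$ and the argument of the selection rule, we may take $\|x\|=1$. We show that the hypotheses of Lemma 3.1 hold at every step.

*Part I. Choice of constants.* Since $\kappa(x)\ell^2\le2/(2+\varepsilon)$, we can fix $\eta\in(0,1)$ with
$$(1+\eta)^6\kappa(x)\ell^2\le1-\eta. \tag{3.8}$$
Take $\delta\le\delta_0$ small in terms of $\beta$ and $\eta$, as required in Part II. Take $\sigma<1$ from Lemma 2.2 and put $s=\sigma k$. Choose $a\le1$ so that at most $\sigma k/2$ nonzero entries have magnitude below $a/\sqrt k$. Define
$$f_*=\frac{\sigma a^2}4,\qquad\sigma'=\sigma(f_*/2)^{2/c_0},\qquad K_1=1+\frac{\ln(2/f_*)}{c_0\delta^2},\qquad\gamma_1=\frac{\sigma'}{4K_1}.$$

With high probability, (2.1) holds and there are at most $\sigma'k/4$ exceptional indices for $\varphi=f_*/2$. We work on this event, where $L_0\le2$. Whenever $|S^p\setminus T|\le4s$ we have $\|x_{T\setminus S^p}\|^2\le\|x^p-x\|^2\le2L_p$. In that case the choice of $f_*$ gives
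$$L_p\le f_*\ \Longrightarrow\ N_p\le s. \tag{3.9}$$
Let $p_1\le\infty$ be the first time at which $L_p\le f_*$ or $N_p\le\sigma'k$.

*Part II. No step before $p_1$ prunes, and $|S^p\setminus T|\le\sigma'k/2$ for $p\le p_1$.* Assume this up to a time $p<p_1$. Then Lemma 3.1 applies through step $p$. Also $|V^p|\le k-N_p+\sigma'k/2+\gamma_1k\le k$, so step $p$ does not prune.

Call step $j$ *long* if $\|(r^j)_{\Omega^j}\|^2+\mu_j^2\ge\delta^2L_j$, and *short* otherwise. A long step multiplies the energy by at most $1-c_0\delta^2$. Since $L_p>f_*$, at most $K_1$ of the steps $0,\dots,p$ are long. They add at most $K_1\gamma_1k=\sigma'k/4$ indices. It therefore suffices to prove that an index $i\notin T$ added in a short step is exceptional.

Suppose that step $p$ is short and adds an index $i\notin T$ that is not exceptional. Shortness gives $f_p\ge L_p/2>f_*/2$ and $\|(r^p)_{\Omega^p}\|+\mu_p\lesssim\delta\sqrt{f_p}$. For $j\le p$ we have $i\notin S^j$ and $f_p\le f_j\le2$. By (3.1), for small $\delta$,
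$$|r^p_i|\le(1+\eta)\ell\sum_{j\le p}\beta^{p-j}\sqrt{f_j}\le(1+\eta)\ell\big(\rho_p\sqrt{f_p}+O(\mu_p)\big)\le\rho_p\theta,$$
where $\theta=(1+\eta)^2\ell\sqrt{f_p}$. Because $i\in\Omega^p$, every entry of $r^p$ outside $\Omega^p$ has magnitude at most $\rho_p\theta$.

Put $F=T\setminus S^p$. By (2.1), $\|(g^p-x)_F\|\le\delta\|x^p-x\|$. With (3.2), this yields
$$\|x_F-\rho_p^{-1}(r^p)_{F\setminus\Omega^p}\|\lesssim\delta\sqrt{f_p}.$$
Hence the entries of $x_F$ with magnitude above $(1+\eta)\theta$ have total energy $O(\delta^2\eta^{-2}f_p)$. By Definition 2.4 and (3.8), the other entries have total energy at most $\kappa(x)(1+\eta)^2\theta^2\le(1-\eta)f_p$. Since $x^p$ is a least-squares solution,
$$f_p\le\|Ax_F\|^2\le(1+\delta)\big(1-\eta+O(\delta^2\eta^{-2})\big)f_p.$$
This is impossible for small $\delta$, and the induction is complete.

*Part III. We have $N_p\le s$ for every $p\ge p_1$.* This suffices, because $|S^p|\le k$ implies $|S^p\setminus T|\le N_p$. The assertion holds at $p_1$ by (3.9). Assume it at times $p_1,\dots,p-1$. Then Lemma 3.1 applies at those times, and $|S^p\setminus T|\le2s$.

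If $L_p\le f_*$, use (3.9). Otherwise $L_{p_1}>f_*$, so $N_{p_1}\le\sigma'k$. Put $\bar N_j=\max\{N_j,\sigma'k\}$, and note that $q_j\le\bar N_j$. A step removes at most $q_j$ indices. With (3.3), this gives
$$\bar N_{j+1}\le\bar N_je^{q_j/\bar N_j},\qquad L_{j+1}\le L_je^{-c_0q_j/(2\bar N_j)}\qquad(p_1\le j<p).$$
Thus $\bar N_jL_j^{2/c_0}$ does not increase, and $N_p\le\sigma'k(2/f_*)^{2/c_0}=s$.

Lemma 3.1 now applies at every step. It gives $\|x^p-x\|^2\le2L_p\le4(1-c_0\gamma_2)^p$, which is (3.7). If $\|x^p-x\|<\min_{i\in T}|x_i|$, then $S^p=T$, and hence $x^p=x$. ∎

**Remark 3.4.** The algorithm uses neither $\kappa(x)$ nor a law for the entries. For the rule of Remark 2.6 with $\gamma\le\gamma_1/3$, exact recovery takes $O\big(\gamma^{-1}\ln(2\|x\|/\min_{i\in T}|x_i|)\big)$ iterations. The parameter $\gamma_2$ may depend on $n$, so the theorem also covers every sequence $\gamma\to0$.

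## 4. Lower bound for methods with arbitrary memory

We next show that no other use of past iterates can lower the constant in Theorem 3.3.

**Definition 4.1.** A *selection method* of width $K$ is given $y$ and works in rounds. In each round it chooses a unit vector $z\in\mathbb R^m$, and receives the indices $\mathcal L_K(A^\top z)$ together with their columns. The vector $z$ may be any measurable function of $y$, of everything received earlier, and of independent randomness. The output must be supported on received indices.

DTAM is a selection method of width $k$ for all values of its parameters, since $r^p=A^\top z^p$. So are OMP and SP. IHT and Algorithm 2 have width $2k$, because the $k$ largest magnitudes of $x^p+A^\top z$ lie in $\operatorname{supp}(x^p)\cup\mathcal L_{2k}(A^\top z)$. Line searches and momentum terms also fit the definition.

**Theorem 4.2.** *Let $\varepsilon\in(0,2)$, let the signals be regular, and suppose that*
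$$m\le(2-\varepsilon)\,\kappa(x)\ln(n/k).$$
*There are $c=c(\varepsilon)>0$ and $c'>0$, independent of $n$, with the following property. For every selection method of width at most $k(n/k)^c$ that uses $Q\le(n/k)^c$ rounds, with high probability every vector $\hat x$ supported on received indices satisfies $\|\hat x-x\|\ge c'\|x\|$.*

**Proof.** Write $\kappa=\kappa(x)$. Let $a$ attain the maximum in Definition 2.4, and put $U=\{i\in T:|x_i|\le a\}$. Then $\|x_U\|^2=\kappa a^2$ and $|U|\ge\kappa$. Since $\kappa/k$ is bounded below, regularity implies that $a\sqrt k/\|x\|$ is bounded below. Hence so is $\|x_U\|/\|x\|$.

Fix $\eta\in(0,1/3)$ with $\sqrt{(1-\varepsilon/2)/(1-\eta)}\le1-3\eta$. Put $c=\eta^2/2$ and $R=\lceil\eta\kappa\rceil$. Removing fewer than $R$ indices from $U$ leaves energy at least $(1-\eta)\kappa a^2$. It is therefore enough to show that fewer than $R$ indices of $U$ are received.

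With high probability, the conclusion of Lemma 2.3 holds and $\|A_T\|\le1+2\sqrt{k/m}$. Call this event $\mathcal E$. On $\mathcal E$, an index $i$ returned for a query $z$ satisfies $|\langle a_i,z\rangle|\ge(1-\eta)\ell$.

A *schedule* is a list $(i_1,t_1),\dots,(i_R,t_R)$ of distinct indices of $U$ with round numbers, ordered by round and then by index. There are at most $(ekQ/R)^R$ schedules. Fix one. Run the method with the same $y$ on a reduced matrix: the columns in $U$ are unavailable, except that column $i_l$ becomes available in round $t_l$. Let $\tilde z_l$ be the query of this run in round $t_l$. If the schedule lists the first $R$ indices of $U$ received in the true run, with their rounds, then the two runs make the same queries through round $t_R$.

Let $\mathcal G_l$ be generated by $y$, the internal randomness, the columns outside $U$, and $a_{i_1},\dots,a_{i_{l-1}}$. Put $U_l=U\setminus\{i_1,\dots,i_{l-1}\}$. Both $\tilde z_l$ and $Ax_{U_l}$ are $\mathcal G_l$-measurable. Given $\mathcal G_l$, the column $a_{i_l}$ is Gaussian with mean $x_{i_l}Ax_{U_l}/\|x_{U_l}\|^2$ and covariance at most $I/m$.

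Consider the event $\mathcal E_l=\{\|Ax_{U_l}\|\le(1+2\sqrt{k/m})\|x_{U_l}\|\}$, which belongs to $\mathcal G_l$ and contains $\mathcal E$. On $\mathcal E_l$, for large $n/k$, the norm of the conditional mean is at most
$$\frac{1+2\sqrt{k/m}}{\sqrt{(1-\eta)\kappa}}=\ell\,\frac{\sqrt m+2\sqrt k}{\sqrt{2(1-\eta)\kappa\ln(n/k)}}\le(1-2\eta)\ell.$$
Hence
$$\mathbb P\big(\mathcal E_l\cap\{|\langle a_{i_l},\tilde z_l\rangle|\ge(1-\eta)\ell\}\mid\mathcal G_l\big)\le2e^{-m\eta^2\ell^2/2}=2(k/n)^{\eta^2}.$$
Multiply these bounds over $l$ and sum over the schedules. The probability that $\mathcal E$ holds and $R$ indices of $U$ are received is at most
$$\big(2e(k/R)\,Q\,(k/n)^{\eta^2}\big)^R.$$
This tends to zero, because $k/R$ is bounded and $Q\le(n/k)^{\eta^2/2}$. ∎

**Corollary 4.3.** *For the signals of Example 2.5, let $m/(2k\ln(n/k))\to C$. If $C>\Lambda(X)$, then DTAM with any $\beta\in[0,1)$ and the rule of Remark 2.6 with sufficiently small $\gamma$ recovers $x$ exactly with high probability. If $C<\Lambda(X)$, then for every choice of parameters, with high probability its relative error stays bounded away from zero for $(n/k)^c$ iterations, for some $c>0$.*

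**Proof.** Condition on $x$ and apply Theorems 3.3 and 4.2. ∎

For Gaussian nonzero entries, as in the experiments of [1], the threshold is about $0.428\,k\ln(n/k)$.

## 5. The effect of memory on hard thresholding pursuit

The threshold of DTAM does not depend on $\beta$, because small batches admit few indices outside $T$. Algorithm 2 may hold almost $k$ such indices, and then memory matters. In this section
$$m/(2k\ln(n/k))\to C\in(1,\infty),\qquad\text{so that }k\ell^2\to1/C.$$
The number $P$ of iterations is fixed. The symbol $\approx$ means that the norm of the difference tends to zero in probability, and $o(1)$ is also meant in probability.

Put $U_p=T\cup S^1\cup\dots\cup S^p$, $W_p=U_p\setminus U_{p-1}$, $\tau_p=\|z^p\|$ and $\hat z^p=z^p/\tau_p$. The vectors $z^p$ are nonzero in both applications below. Indices outside $U_p$ are called *untouched*. The algorithm commutes with sign changes of columns, so we orient the columns to have $x\ge0$ and $\langle a_i,z^{p-1}\rangle\ge0$ for $i\in W_p$.

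**Lemma 5.1.** *For Algorithm 2 and $p\le P$, the following hold with high probability.*

(i) *Every $i\in S^{p+1}$ has $|u_i^p|\ge(1-o(1))\ell\tau_p$. Uniformly over sets $F$ of at most $k$ untouched indices, $\sum_{i\in F}(|\langle a_i,\hat z^p\rangle|-\ell)_+^2=o(1)$.*

(ii) *There are orthonormal vectors $e_i$, $i\in U_P$, with $\operatorname{span}\{e_i:i\in U_p\}=\operatorname{range}A_{U_p}$, such that $A_{U_P}$ is within $o(1)$ in spectral norm of the matrix with columns*
$$e_i\quad(i\in T),\qquad e_i+\ell\hat z^{j-1}\quad(i\in W_j). \tag{5.1}$$

(iii) *The singular values of $A_{U_P}$ lie between two positive constants depending only on $P$ and $C$.*

**Proof.** The first assertion of (i) follows from Lemma 2.3, since $|U_p|=O(k)$.

Let $Z=\operatorname{span}\{z^0,\dots,z^p\}$, and orthonormalize these vectors in order. By the conditioning principle, each new coordinate of a column that is still untouched is conditionally $N(0,1/m)$. Thus $m\|P_Za_i\|^2\mathbf 1_{\{i\notin U_p\}}$ is stochastically dominated by a $\chi^2_{p+1}$ variable. For each fixed $\eta>0$, the tail of this law gives
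$$\mathbb E\sum_{i\notin U_p}\big(\|P_Za_i\|-(1+\eta)\ell\big)_+^2=o(k/m).$$
Since $k\ell^2$ is bounded, we obtain $\sum_{i\in F}(\|P_Za_i\|-\ell)_+^2=o(1)$ uniformly in $F$. This proves (i).

For $i\in W_{p+1}$ we also have $\langle a_i,\hat z^p\rangle\ge(1-o(1))\ell$. Expanding squares therefore yields
$$\sum_{i\in W_{p+1}}\|P_Za_i-\ell\hat z^p\|^2=o(1).$$
Condition on $A_{U_p}$ and $r^0,\dots,r^p$. These determine $W_{p+1}$ and $Z\subset\mathcal R:=\operatorname{range}A_{U_p}$, and $P_{Z^\perp}A_{W_{p+1}}$ is still Gaussian. By Lemma 2.1(i), its projection onto $\mathcal R\cap Z^\perp$ has norm $O(\sqrt{k/m})$, and its projection onto $\mathcal R^\perp$ has singular values $1+o(1)$. Take the columns of the polar factor of the latter projection as the new $e_i$. Starting from the polar factor of $A_T$, this proves (ii).

In the basis $(e_i)$, the matrix (5.1) is $I+H$ with $\|H\|\le\ell\sqrt{Pk}$ and $H^{P+1}=0$. This proves (iii). ∎

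By (iii), a vector supported on $S^p$ that satisfies the normal equations up to $o(1)$ is $\approx x^p$. We can therefore compute the iterates from (5.1).

**Theorem 5.2.** *Let $m/(2k\ln(n/k))\to C\in(1,\infty)$.*

(i) *There is $K=K(C)$ such that, for every $\beta\in[1/2,1]$, every fixed $P\ge1$ and every sequence of signals, regular or not, Algorithm 2 satisfies with high probability*
$$\min_{p\le P}\|x^p-x\|^2\le K\,(1-\beta+1/P)\,\|x\|^2.$$

(ii) *If $C<\sqrt2$, there is a regular sequence of signals, with one large entry and $k-1$ equal entries, such that for every fixed $P$, HTP ($\beta=0$) satisfies with high probability*
$$\min_{p\le P}\|x^p-x\|^2\ge\tfrac12\|x\|^2.$$

**Proof of (i).** Normalize $\|x\|=1$. By Lemma 5.1(iii), $\|x^p-x\|$ is at most a constant, depending on $P$ and $C$, times $\|x_{T\setminus S^p}\|$. So we may assume that $\|x_{T\setminus S^p}\|\ge\epsilon$ for all $p\le P$, with a small fixed $\epsilon>0$; otherwise the conclusion already holds. Put $\alpha_*=(1-1/C)/4$.

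*Part I. Description of the iterates.* We show by induction that
$$z^p\approx\sum_{i\in T}\zeta_i^pe_i-\sum_{i\in U_p\setminus T}\chi_i^pe_i,\qquad\zeta^p\ge\beta^px,\qquad0\le\chi^p_i=O(\ell). \tag{5.2}$$
We also show that, up to vectors of norm $o(1)$,
$$u^p\ge x\ \text{ on }T,\qquad 0\le r^p\le u^p\le(1-c)\ell\tau_p\ \text{ on }U_p\setminus T, \tag{5.3}$$
with $c>0$ independent of $n$. These statements hold at $p=0$ with $\zeta^0=x$. They imply that $\tau_p$ is bounded below, and $\tau_p\le P+2$ in any case.

Write $S=S^{p+1}$, $W=W_{p+1}$ and $\nu=|W|\ell^2\le1/C+o(1)$. By (5.3) and Lemma 5.1(i), $S$ contains only $o(k)$ indices of $U_p\setminus T$. Hence $|T\setminus S|=|S\setminus T|=|W|+o(k)$. Every magnitude of $u^p$ on $T\setminus S$ is at most every magnitude on $S\setminus T$. Therefore
$$\sum_{i\in T\setminus S}(|u_i^p|-\ell\tau_p)_+^2=o(1). \tag{5.4}$$
In particular, $M:=\sum_{i\in T\setminus S}x_ie_i$ satisfies $\epsilon\le\|M\|\le\sqrt\nu\,\tau_p+o(1)$.

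Let $\tilde z$ be the right side of (5.2) with the terms indexed by $T\cap S$ deleted. Put
$$b_p=\frac{\nu\langle M,\tilde z\rangle}{\tau_p^2+\nu\|\tilde z\|^2},\qquad\lambda=\frac{\ell\tau_p\langle M,\tilde z\rangle}{\tau_p^2+\nu\|\tilde z\|^2},\qquad\alpha_p=\beta-b_p.$$
Consider the vector equal to $x-b_p\zeta^p$ on $T\cap S$, to $\lambda$ on $W$, and to zero elsewhere. By (5.1), its residual is, up to $o(1)$,
$$M-b_p\tilde z-\lambda\sum_{i\in W}e_i. \tag{5.5}$$
Substitution shows that the normal equations on $(T\cap S)\cup W$ hold up to $o(1)$. The remaining $o(k)$ columns (5.1) indexed by $S$ have inner products $O(\ell)$ with (5.5). So this vector is $\approx x^{p+1}$, and (5.5) is $\approx v^{p+1}$. We obtain $(u^{p+1})_T\approx x+\alpha_p\zeta^p$ and
$$\zeta^{p+1}=\begin{cases}\beta\zeta^p&\text{on }T\cap S,\\x+\alpha_p\zeta^p&\text{on }T\setminus S,\end{cases}\qquad\chi^{p+1}=\begin{cases}\alpha_p\chi^p&\text{on }U_p\setminus T,\\\lambda&\text{on }W.\end{cases} \tag{5.6}$$

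The bound on $\|M\|$ and the inequality $2\sqrt\nu\,\tau_p\|\tilde z\|\le\tau_p^2+\nu\|\tilde z\|^2$ give $0\le b_p\le\nu/2+o(1)$. Since $\beta\ge1/2$, it follows that $\alpha_*\le\alpha_p\le\beta$. This proves (5.2) and the first part of (5.3) at time $p+1$.

On $W$ we have $r^{p+1}=\beta r^p\ge0$. By (5.6), the vector $z^{p+1}-\alpha_pz^p$ is, up to $o(1)$, a nonnegative combination of the $e_i$ with $i\in T$, plus a vector orthogonal to $\operatorname{range}A_{U_p}$. Every $\zeta^j$ is nonnegative, so (5.1) shows that $r^{p+1}\ge0$ persists on $U_p\setminus T$. For $i\in W_j$ with $j\le p+1$, we then have, up to a vector of norm $o(1)$,
$$r_i^{p+1}\le u_i^{p+1}\le\ell\langle\hat z^{j-1},z^{p+1}\rangle\le\ell\big(\tau_{p+1}^2-\lambda^2|W|\big)^{1/2}.$$
The quantity $\lambda^2|W|$ is bounded below, because $\langle M,\tilde z\rangle\ge\beta^p\epsilon^2$ and $\nu$ is bounded below. This completes the induction.

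*Part II. The memory stays bounded.* Let $\bar\tau=\max_{p\le P}\tau_p$. The entrywise inequalities in this part hold up to vectors of norm $o(1)$.

Let $i\in T\setminus S^{p+1}$. If $i\notin S^p$, then $\zeta_i^p=u_i^p\le\ell\tau_p$ by (5.4). If $i\in S^p$, then
$$\zeta_i^p=\beta\zeta_i^{p-1}\le\frac\beta{\alpha_{p-1}}u_i^p\le\ell\tau_p\Big(1+\frac{b_{p-1}}{\alpha_*}\Big)\le\ell\Big(\bar\tau+\frac2{\alpha_*}\Big).$$
The last step uses $b_{p-1}\tau_{p-1}\le1$, $b_{p-1}\le1/2$ and $\tau_p\le\tau_{p-1}+2$. By (5.6) and induction, $\zeta_i^p\le x_i+\ell(\bar\tau+2/\alpha_*)$ on all of $T$. Thus
$$\|\zeta^p\|\le1+(\bar\tau+2/\alpha_*)/\sqrt C+o(1).$$

A least-squares residual satisfies $\langle v^j,y\rangle=f_j$. Hence
$$\sum_{j\le p}\beta^{p-j}f_j=\langle z^p,y\rangle\le\bar\tau+o(1). \tag{5.7}$$
By (5.5) and (5.6), $\|\chi^{p+1}\|^2\le\beta\|\chi^p\|^2+f_{p+1}+o(1)$. So (5.7) gives $\|\chi^p\|^2\le\bar\tau+o(1)$. Altogether,
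$$\bar\tau\le1+(\bar\tau+2/\alpha_*)/\sqrt C+\sqrt{\bar\tau}+o(1).$$
Since $C>1$, this bounds $\bar\tau$ by a constant depending only on $C$.

We have $\sum_{j\le P}\beta^j\ge(1-\beta+1/P)^{-1}$. By (5.7), some $p\le P$ therefore satisfies $f_p\le(\bar\tau+o(1))(1-\beta+1/P)$. Finally, (5.5) gives $f_{p+1}\approx\|M\|^2-b_p\langle M,\tilde z\rangle\ge\|M\|^2/2$, and hence
$$\|x^{p+1}-x\|^2\le\|M\|^2+b_p^2\tau_p^2+\lambda^2|W|+o(1)\le5f_{p+1}+o(1).$$
The same bound holds at time zero, and (i) follows. ∎

**Proof of (ii).** Put $\nu=1/C$, $t=\nu/(1+\nu)$ and $c_*^2=1/(1+t)$. The condition $C<\sqrt2$ is equivalent to $c_*^2<\nu$. Let $x_1=b>0$, and let the other $k-1$ nonzero entries, which we call *small*, equal $(k-1)^{-1/2}$. In this proof, define positive numbers $c_0,\dots,c_3$ by
$$c_0^2=\frac1{1+b^2},\qquad c_1^2=\frac1{1+\nu c_0^2},\qquad c_2^2=1-tc_1^2,\qquad c_3^2=1-tc_2^2.$$
For $b^2=\nu$ we have $c_0<c_1=c_2=c_3=c_*$. Fix $b^2$ slightly larger than $\nu$. Then
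$$b<1,\qquad c_0<c_2<c_3<c_1<\sqrt\nu,\qquad(1-t)c_1<c_2. \tag{5.8}$$

Let $M=(k-1)^{-1/2}\sum_{i\in T\setminus\{1\}}e_i$. Suppose that $S^j$ contains the index $1$ and agrees with $W_j$ up to $o(k)$ indices. Put
$$d_j=|W_j|^{-1/2}\sum_{i\in W_j}e_i+\sqrt\nu\,\hat z^{j-1}.$$
As in the verification of (5.5), $z^j=v^j$ is $\approx$ the projection of $M$ onto the orthogonal complement of $e_1$ and $d_j$. In particular $\langle d_j,d_{j+1}\rangle\approx0$. For $j=1,2,3$ we get
$$\tau_j\approx c_j,\qquad\langle z^j,M\rangle\approx c_j^2,\qquad\langle d_j,M\rangle\approx\sqrt\nu\,c_{j-1}.$$
For $j=2,3$ we get $z^j\approx M-\sqrt\nu(1-t)c_{j-1}d_j$.

The entry $u_1^p$ tends to $bc_1^2$ at $p=1$ and to $b$ at the other times, so the index $1$ is always selected. Up to a vector of norm $o(1)$, $u^p$ is constant on the small entries and on each $W_j$. The table lists these values multiplied by $\sqrt k$. Its last column is the level $\sqrt k\,\ell\tau_p$ of the best untouched indices.

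| $p$ | small entries | $W_1$ | $W_2$ | $W_3$ | untouched |
|---|---|---|---|---|---|
| 0 | $1$ | | | | $\sqrt\nu/c_0$ |
| 1 | $c_1^2$ | $\sqrt\nu\,c_0c_1^2$ | | | $\sqrt\nu\,c_1$ |
| 2 | $c_2^2$ | $\sqrt\nu\,c_0$ | $\sqrt\nu(1-t)c_1$ | | $\sqrt\nu\,c_2$ |
| 3 | $c_3^2$ | $\sqrt\nu(1-t)c_0$ | $\sqrt\nu\,c_1$ | $\sqrt\nu(1-t)c_2$ | $\sqrt\nu\,c_3$ |

The value on $W_p$ is the least-squares coefficient of $d_p$, and the value on an earlier $W_j$ is $\langle d_j,z^p\rangle$. Row 3 uses $\langle d_1,d_3\rangle\approx\nu c_0/c_2$.

By (5.8), the last column is strictly largest in rows 0, 1 and 2. By Lemma 5.1(i), this justifies the assumed form of $S^1$, $S^2$ and $S^3$ in turn. In row 3 the value on $W_2$ is strictly largest. So $S^4$ agrees with $S^2$ up to $o(k)$ indices, and $z^4\approx z^2$.

From then on rows 2 and 3 alternate. To see this, let $\mathcal W$ be the union of the sets $W_j$ formed so far with odd $j\ge3$. Its columns have the form $e_i+\ell\hat z^2$, up to $o(1)$ in spectral norm.

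- At an even time the value on $\mathcal W$ equals the untouched level $\sqrt\nu\,c_2$, and the other values are those of row 2. So the next support consists, up to $o(k)$ indices, of columns of this form.
- The next residual is then given by the formula for $z^3$, with these columns in place of $W_3$. The value on all of $\mathcal W$ is $\sqrt\nu(1-t)c_2$, and the other values are those of row 3. So $W_2$ is selected again.

Thus each $S^p$ with $p\le P$ contains only $o(k)$ small entries. Hence $\|x^p-x\|^2\ge1-o(1)$, while $\|x\|^2=1+b^2<2$. ∎

**Remark 5.3.** With $\beta=1$, Theorem 5.2(i) gives any prescribed relative accuracy in boundedly many iterations, for every signal and every $C>1$. For $C<1$, Theorem 4.2 excludes this on signals of constant magnitude. The worst-case threshold of HTP with undiscounted memory is therefore exactly $2k\ln(n/k)$. The signals in Theorem 5.2(ii) have $\kappa(x)/k\to1$, so DTAM with a small selection parameter recovers them exactly for every $C>1$.

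## 6. Conclusions

For noiseless Gaussian measurements, regular signals and $k=o(n)$, DTAM with a sufficiently small selection parameter recovers $x$ exactly from $(2+\varepsilon)\kappa(x)\ln(n/k)$ measurements. No selection method improves the constant $2$ within a small power of $n/k$ iterations. The two ingredients proposed in [1] have different effects. Selecting small batches attains this signal-dependent threshold for every forgetting factor below one. When $k$ indices are selected at once, undiscounted memory lowers the worst-case threshold for approximate recovery in boundedly many iterations by a factor of at least $\sqrt2$.

The results are asymptotic. They do not cover noise or a fixed ratio $k/n$, and we do not claim that the value $\gamma=0.1$ used in [1] is small enough for Theorem 3.3. We also leave open whether $\sqrt2$ is the exact worst-case factor for HTP.
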